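# How Much Can Frequency-Based Tuning Accelerate LookAhead?

Claude

*Autonomous unpublished manuscript*

## Abstract

LookAhead (LA) damps the rotations of a game by averaging across $k$ steps of a base optimizer, and recent work selects $k$ from the game's eigenvalues. We determine, up to absolute constants, the worst-case complexity of LA when its hyperparameters are fitted optimally to the game. Consider monotone Lipschitz variational inequalities in dimension $d\ge7$ with an error bound of condition number $\kappa$. With extragradient as the base optimizer, optimally tuned LA reaches accuracy $e^{-\ell}$ in

$$\Theta\Big(\kappa\ell\,\min\Big\{d\sqrt{1+\ell/\ln(2d\ell)},\ (d^2\kappa)^{1/5},\ \kappa^{1/3}\Big\}\Big)$$

steps. On affine games the answer is $\Theta(\kappa\ell\min\{d,\kappa^{1/3}\})$, while extragradient alone needs order $\kappa^2\ell$. Tuning therefore improves the exponent of $\kappa$, and its hardest instances are nonlinear. One randomly drawn horizon attains these bounds, so no eigenvalues are needed. The main tool is a counting theorem: across a wide range of amplitudes, a nonlinear monotone game has no more resonant horizons than $O(d)$ linear modes can produce.

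## 1 Introduction

Gradient dynamics in games tend to circle the equilibrium. *LookAhead* (Zhang et al., 2019; Chavdarova et al., 2021) exploits this by running a base optimizer for $k$ steps and moving to a point on the chord between the two endpoints. After half a turn, the midpoint of that chord is close to the equilibrium. Sanyal et al. (2026) build a selection rule, *Modal LookAhead* (MoLA), on this picture. It computes the Jacobian spectrum once, fits the horizon $k$ and the weight $\alpha$ to the dominant mode, and keeps them fixed.

Any rule of this kind faces two obstacles. First, a half turn for one mode is a full turn for a mode of twice the frequency, and averaging across a full turn achieves nothing. We call this *resonance*. Second, a nonlinear game has a different Jacobian at every point, and its orbits need not be sinusoidal. It is not evident that such a game has any good horizon. We therefore ask:

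> *(1) How fast is LA with the best fixed hyperparameters for the game at hand?*
>
> *(2) Do nonlinear games have few enough frequencies for such tuning to help?*

For a bilinear game, avoiding resonance is a *lonely runner* problem. Each mode runs around a circle at its own speed, and we seek a time at which all runners are far from the start. Each runner excludes only a small fraction of the times, so a good time exists when there are few runners. We show that monotonicity gives the same conclusion for nonlinear games, because it forces nearly closed orbits of different frequencies to be nearly orthogonal.

**Contributions.**

1. We bound the number of resonant horizons of a monotone game linearly in its dimension (Theorem 1). The game may be constrained and its operator nondifferentiable.
2. We answer question (1) up to absolute constants.
   - (a) A horizon drawn once from an explicit interval attains the complexity in the abstract with probability at least $1/2$, simultaneously for all starting points (Theorem 2).
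   - (b) There is a $C^\infty$ convex–concave game on which no step size, horizon and weight do better (Theorem 3).

**Additional insights.**

- In fixed dimension and at high accuracy, the tuned cost per digit is of order $\kappa$ for affine games and $\kappa^{6/5}$ for nonlinear ones.
- With gradient descent as the base optimizer, a game with two known frequencies already requires order $\kappa^2$ steps (Proposition 1). This is why we use extragradient.

**Related works.** Ha and Kim (2022) give spectral conditions under which LA stabilizes or accelerates local convergence. Pethick et al. (2023) prove global convergence for several LA variants, including LA over extragradient on monotone problems. Closest to our question, Sanyal et al. (2026) use bilinear games as the extremal instances for stability and report a constant-factor gain from modal tuning. Our proofs do not rely on their results. We know of no published worst-case bound for LA that improves on the order $\kappa^2\ell$ that extragradient has under error bounds (Tseng, 1995), and of no lower bound for LA tuned to the game.

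Acceleration is also available through anchoring (Yoon and Ryu, 2021), restarts (Applegate et al., 2023) and, on bilinear games, step-size schedules (Shugart and Altschuler, 2025; Wu et al., 2026). Our results describe what constant LA hyperparameters can achieve. They do not lower the oracle complexity of the problem class.

Several ingredients are classical. The union bound and Dirichlet's theorem are the basic tools for the lonely runner problem (Wills, 1967; Cusick, 1973). Random trajectory lengths counter resonance in Hamiltonian Monte Carlo (Mackenzie, 1989). Monotone flows act by affine isometries on their limit sets (Dafermos and Slemrod, 1973; see also Holding and Lestas, 2021), and Lemma 3 is a quantitative, finite-time relative of that fact. We convert it into a count with the trace inequality behind the Welch (1974) bound.

## 2 Preliminaries

**Notation.** Norms are Euclidean, and $|x|_{\mathbb T}$ is the distance from $x\in\mathbb R$ to the nearest integer. For a closed convex $D\subseteq\mathbb R^d$, we write $\Pi$ for the projection onto $D$ and $N_D$ for its normal cone. All constants hidden in $O,\Omega,\Theta$ are absolute.

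**Definition 2.1 (Problem classes).** The class $\mathcal M(d,\kappa)$, $\kappa\ge1$, consists of the monotone $L$-Lipschitz operators $F:D\to\mathbb R^d$ that have a point $z^\star\in D$ with $\langle F(z^\star),z-z^\star\rangle\ge0$ for all $z\in D$ and

$$\|F(z)+\nu\|\ge\frac L\kappa\|z-z^\star\|\qquad\text{for all } z\in B,\ \nu\in N_D(z).\tag{EB}$$

Here $B=\{z\in D:\|z-z^\star\|\le1\}$. The subclass $\mathcal A(d,\kappa)$ has $D=\mathbb R^d$ and $F$ affine.

The error bound (EB) makes the solution unique but does not require strong monotonicity. A zero-sum game $\min_x\max_y f$ has $F=(\nabla_xf,-\nabla_yf)$. For $f=x^\top Ay$ with $A$ invertible, one can take $\kappa$ to be the condition number of $A$. From now on we normalize $L=1$ and $z^\star=0$.

**Optimization methods.** One step of extragradient (Korpelevich, 1976) and one cycle of LA are

$$w=\Pi(z-\gamma F(z)),\qquad Tz=\Pi(z-\gamma F(w)),\tag{EG}$$

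$$Gz=(1-\alpha)z+\alpha T^kz,\tag{LA}$$

where $\gamma>0$, $k\ge1$ and $\alpha\in(0,1]$.

**Definition 2.2 (Cost).** For $\ell\ge1$, the number of base steps needed to reach accuracy $e^{-\ell}$ is

$$N(F;\gamma,k,\alpha)=k\cdot\min\Big\{t:\ \sup_{z\in B}\|G^tz\|\le e^{-\ell}\Big\}.$$

It is infinite if no such $t$ exists. Our bounds are expressed through

$$m=1+\frac{\ell}{\ln(2d\ell)},\qquad H=\min\{d\sqrt m,\ (d^2\kappa)^{1/5},\ \kappa^{1/3}\},\qquad H_{\rm aff}=\min\{d,\kappa^{1/3}\}.$$

**Modes.** Suppose $F$ acts on a plane as multiplication by $\lambda\in\mathbb C$. Then $T$ multiplies by $\tau=1-\gamma\lambda+\gamma^2\lambda^2$, and $G$ multiplies by $1-\alpha+\alpha\tau^k$. For a slow rotation $\lambda=i\omega$ and $\alpha=1/2$, the latter has modulus close to $|\cos(k\gamma\omega/2)|$. Progress stalls when $k\gamma\omega$ is near $2\pi\mathbb Z$.

## 3 Resonance Analysis: LA for Monotone Games

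Throughout this section, $F\in\mathcal M(d,\kappa)$ and $\gamma=\alpha=1/2$. We fix an integer $1\le K\le\kappa$ and let

$$I_K=\{K,\dots,2K-1\},\qquad 0<\delta\le\delta_0:=\frac{K}{32\kappa}.$$

Complete proofs are in Appendix A.

We first show that inner products between two trajectories can decrease only by as much as the trajectories dissipate. Let $\Delta(z)=\|z\|^2-\|Tz\|^2$.

**Lemma 1.** *For all $z,z'\in D$, we have $\|z-Tz\|^2\le4\Delta(z)$ and*

$$\langle Tz,Tz'\rangle\ge\langle z,z'\rangle-\Delta(z)-\Delta(z').$$

**Definition 3.1 (Resonance).** A horizon $k$ is *$\delta$-resonant* at $z\in B\setminus\{0\}$ if $\|Gz\|^2\ge(1-\delta^2)\|z\|^2$.

In place of eigenvectors we use the Fourier coefficients of the inner loop. Let $\Xi_k$ be the set of nonzero multiples of $1/k$ in $(-\frac12,\frac12]$, and put

$$\hat z(\xi)=\frac1{k\|z\|}\sum_{j=0}^{k-1}e^{-2\pi i\xi j}\,T^jz\in\mathbb C^d,\qquad\xi\in\Xi_k .$$

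**Lemma 2.** *If $k\in I_K$ is $\delta$-resonant at $z$, then*

$$\frac12\le\sum_{\xi\in\Xi_k}\|\hat z(\xi)\|^2\le1,\qquad\sum_{\xi\in\Xi_k}\xi^2\|\hat z(\xi)\|^2\le\frac{\delta^2}k .$$

*In particular, $\delta^2\ge1/(2k)$.*

*Proof sketch.* A resonant orbit nearly closes and dissipates little. Its mean is therefore an approximate solution, which (EB) places near the origin. Most of its energy must then be oscillatory.

**Lemma 3.** *Let $k,k'\in I_K$ be $\delta$-resonant at $z,z'$ respectively, with $\delta\le\|z\|/\|z'\|\le1/\delta$. Then for all $\xi\in\Xi_k$ and $\eta\in\Xi_{k'}$,*

$$|\xi-\eta|_{\mathbb T}\,\big|\langle\hat z(\xi),\hat z'(\eta)\rangle\big|\le\frac{4\delta}K .$$

*Proof sketch.* Close both orbits into loops and advance them together. The increments of their inner product sum to zero. Lemma 1 bounds the negative increments, and hence also the positive ones. The claim follows by taking a Fourier coefficient.

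**Theorem 1 (Few horizons resonate).** *For every $r\in(0,1]$, at most $1320\,d\delta K$ horizons in $I_K$ are $\delta$-resonant at some $z\in B$ with $\delta r\le\|z\|\le r$.*

*Interpretation.* One undamped linear mode makes a fraction of order $\delta$ of the horizons resonant. A nonlinear game has a continuum of Jacobians and orbits, yet it obeys the same bound as $O(d)$ such modes. The bound holds over a whole annulus of ratio $1/\delta$, so the game can renew its resonances only once in about $\ln(1/\delta)$ units of $\ln\|z\|$.

### 3.1 Pseudocode

Since bad horizons are rare, we can avoid them without locating them.

> **Algorithm 1.** Input: $d,\kappa,\ell$ and $z_0\in B$.
> 1. Set $K=\lfloor\kappa/H\rfloor$. For affine games, use $H_{\rm aff}$ in place of $H$.
> 2. Draw $k$ uniformly from $I_K$, once.
> 3. Iterate $z_{t+1}=\frac12(z_t+T^kz_t)$ with $\gamma=1/2$.

### 3.2 LA convergence

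**Theorem 2.** *For every $F\in\mathcal M(d,\kappa)$, at least half of the horizons that Algorithm 1 can draw satisfy*

$$N(F;\tfrac12,k,\tfrac12)=O(\kappa\ell H).$$

*For $F\in\mathcal A(d,\kappa)$, the same holds with $H_{\rm aff}$ in place of $H$.*

*Proof sketch.* Cut $B$ into about $\ell$ shells. A shell whose worst resonance is $\delta$ takes $O(\delta^{-2})$ cycles to cross. Theorem 1 bounds the probability of a small $\delta$, and Lemma 2 excludes very small values altogether.

## 4 Limits of Tuning: Convex–Concave Case Study

We now fix the game first and then allow arbitrary hyperparameters. Complete proofs are in Appendix B.

**Theorem 3.** *Let $d\ge7$, $\kappa\ge64$ and $\ell\ge1$. There is an unconstrained $C^\infty$ convex–concave game with operator $F\in\mathcal M(d,\kappa)$ such that*

$$N(F;\gamma,k,\alpha)=\Omega(\kappa\ell H)\qquad\text{for all }\gamma>0,\ k\ge1,\ \alpha\in(0,1].$$

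*There is also a quadratic game in $\mathcal A(d,\kappa)$ for which this holds with $H_{\rm aff}$ in place of $H$.*

*Proof sketch.* We use a direct sum of blocks, each of which changes its frequency as the iterate approaches the equilibrium. Together the frequencies form an arithmetic progression. By Dirichlet's theorem, every horizon is either too short for the slowest mode or nearly resonant with a member of the progression.

**Corollary 1.** *For $d\ge7$, $\kappa\ge64$ and $\ell\ge1$,*

$$\sup_{F\in\mathcal M(d,\kappa)}\ \inf_{\gamma,k,\alpha}N=\Theta(\kappa\ell H),\qquad\sup_{F\in\mathcal A(d,\kappa)}\ \inf_{\gamma,k,\alpha}N=\Theta(\kappa\ell H_{\rm aff}).$$

*Interpretation.* The tuned cost $N/\ell$ has three regimes.

| Regime | Affine games | Monotone games |
|---|---|---|
| $d^3m^{5/2}\le\kappa$ | $d\kappa$ | $d\kappa\sqrt m$ |
| $d^3\le\kappa\le d^3m^{5/2}$ | $d\kappa$ | $d^{2/5}\kappa^{6/5}$ |
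| $\kappa\le d^3$ | $\kappa^{4/3}$ | $\kappa^{4/3}$ |

In the first, a nonlinear game can present about $dm$ frequencies during a run. In the second, the damping of extragradient caps the harm done by each resonance. In the third, there are enough modes to block every useful horizon.

The choice of base optimizer matters.

**Proposition 1.** *Replace $T$ by gradient descent, $z\mapsto z-\gamma F(z)$, and let $f=x_1y_1+x_2y_2/\kappa$ with $\kappa\ge2$. For all $(\gamma,k,\alpha)$, the inequality $\sup_{z\in B}\|G^tz\|\le1/2$ requires $kt\ge\kappa^2/4$.*

## 5 Discussion

The frequency view of LA extends to nonlinear monotone games, and over extragradient it yields a polynomial speedup. In the worst case, complete knowledge of the game is worth only a constant factor more than one random draw of $k$. Spectral information can still be worth more on particular games.

Our analysis assumes a unique equilibrium, Algorithm 1 needs a bound on $\kappa$, and we have not optimized constants. The cost is also uniform over starting points. Theorem 3 therefore does not cover rules whose choice depends on the starting point, as MoLA's does on nonlinear games.

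## References

- D. Applegate, O. Hinder, H. Lu, M. Lubin (2023). Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Math. Program.*
- T. Chavdarova, M. Pagliardini, S. Stich, F. Fleuret, M. Jaggi (2021). Taming GANs with Lookahead–Minmax. *ICLR.*
- T. Cusick (1973). View-obstruction problems. *Aequationes Math.*
- C. Dafermos, M. Slemrod (1973). Asymptotic behavior of nonlinear contraction semigroups. *J. Funct. Anal.*
- J. Ha, G. Kim (2022). On convergence of Lookahead in smooth games. *AISTATS.*
- T. Holding, I. Lestas (2021). Stability and instability in saddle point dynamics, Part I. *IEEE Trans. Automat. Control.*
- G. Korpelevich (1976). The extragradient method for finding saddle points and other problems. *Ekon. Mat. Metody.*
- P. Mackenzie (1989). An improved hybrid Monte Carlo method. *Phys. Lett. B.*
- T. Pethick, W. Xie, V. Cevher (2023). Stable nonconvex-nonconcave training via linear interpolation. *NeurIPS.*
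- A. Sanyal, B. Sidahmed, R. Burkholz, T. Chavdarova (2026). Frequency-based hyperparameter selection in games. arXiv:2601.18409.
- H. Shugart, J. Altschuler (2025). Negative stepsizes make gradient-descent-ascent converge. Preprint.
- P. Tseng (1995). On linear convergence of iterative methods for the variational inequality problem. *J. Comput. Appl. Math.*
- L. Welch (1974). Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inform. Theory.*
- J. Wills (1967). Zwei Sätze über inhomogene diophantische Approximation von Irrationalzahlen. *Monatsh. Math.*
- Y. Wu, W. Zheng, Y. Cai, H. Luo (2026). Accelerating min-max optimization via power-law stepsizes. arXiv:2606.01764.
- T. Yoon, E. Ryu (2021). Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. *ICML.*
- M. Zhang, J. Lucas, G. Hinton, J. Ba (2019). Lookahead optimizer: $k$ steps forward, 1 step back. *NeurIPS.*

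## A Missing Proofs of the Upper Bounds

### A.1 Proof of Lemma 1

We begin with the standard extragradient estimate. Let $v=z-Tz$ and $\sigma=\|z-w\|^2+\|w-Tz\|^2$. For $u\in D$, the two projections in (EG) and the Lipschitz property give, with $\gamma=1/2$,

$$\begin{aligned}
\langle F(w),Tz-u\rangle&\le\|z-u\|^2-\|Tz-u\|^2-\|v\|^2,\\
\langle F(z),w-Tz\rangle&\le\|v\|^2-\sigma,\\
\langle F(w)-F(z),w-Tz\rangle&\le\sigma/2 .
\end{aligned}$$

Their sum is

$$\langle F(w),w-u\rangle\le\Delta(z)-2\langle v,u\rangle-\sigma/2.\tag{1}$$

Take $u=0$. Since $\langle F(w),w\rangle\ge\langle F(0),w\rangle\ge0$, we obtain

$$\sigma\le2\Delta(z),\qquad\|v\|^2\le2\sigma\le4\Delta(z).\tag{2}$$

Denote the quantities attached to $z'$ by primes. Add (1) at $z$ with $u=w'$ to (1) at $z'$ with $u=w$. The left side is nonnegative by monotonicity, so

$$\langle v,w'\rangle+\langle v',w\rangle\le\tfrac12(\Delta+\Delta')-\tfrac14(\sigma+\sigma').$$

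Let $c=(z+Tz)/2$, so that $\sigma=2\|c-w\|^2+\|v\|^2/2$. Young's inequality gives

$$\langle v,c'-w'\rangle+\langle v',c-w\rangle\le\tfrac12(\sigma+\sigma').$$

Adding the last two displays and using (2),

$$\langle z,z'\rangle-\langle Tz,Tz'\rangle=\langle v,c'\rangle+\langle v',c\rangle\le\tfrac12(\Delta+\Delta')+\tfrac14(\sigma+\sigma')\le\Delta+\Delta'.\qquad\square$$

### A.2 Proof of Lemma 2

Write $R=\|z\|$, $z_j=T^jz$ and $\Delta_j=\Delta(z_j)$, and let $w_j$ be the extrapolated point at $z_j$. By (2), $\|z_j\|\le R$. By the parallelogram law, resonance means

$$\frac12\sum_{j<k}\Delta_j+\frac14\|z_0-z_k\|^2\le\delta^2R^2.\tag{3}$$

Let $\bar z,\bar w$ be the averages of $z_j,w_j$ over $0\le j<k$. From (2) and (3), $\|\bar z-\bar w\|\le2\delta R$.

**The mean is small.** The operator $u\mapsto F(u)+(u-\bar z)/\kappa$ is continuous and strongly monotone, so its variational inequality on $D$ has a solution. That is, there are $u\in D$ and $\nu\in N_D(u)$ with

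$$F(u)+\nu=(\bar z-u)/\kappa .$$

Since $\langle F(u)+\nu,u\rangle\ge0$, we have $\|u\|\le\|\bar z\|\le1$. Hence (EB) applies and gives $\|u\|\le p:=\|\bar z-u\|$.

Monotonicity gives $\langle F(w_j),w_j-u\rangle\ge\langle F(u)+\nu,w_j-u\rangle$. Summing (1) over $j<k$ and using (3),

$$\frac k\kappa\,(p^2-2\delta Rp)\le\frac k\kappa\langle\bar z-u,\bar w-u\rangle\le2\delta^2R^2+4\delta Rp .$$

Recall that $k/\kappa\ge32\delta$ and $\delta\le1/32$. If $R<4p$, the left side is at least $24\delta p^2$ and the right side is at most $17\delta p^2$, a contradiction. Thus $\|\bar z\|\le2p\le R/2$.

**Fourier estimates.** By (3), $\|z_j\|^2\ge(1-2\delta^2)R^2$ for $j\le k$. Parseval's identity now gives

$$\sum_{\xi\in\Xi_k}\|\hat z(\xi)\|^2=\frac1{R^2}\Big(\frac1k\sum_{j<k}\|z_j\|^2-\|\bar z\|^2\Big)\in[\tfrac12,1].$$

By (2) and (3), the cyclic increments satisfy

$$\sum_{j<k}\|z_{(j+1)\bmod k}-z_j\|^2\le8\sum_{j<k}\Delta_j+2\|z_k-z_0\|^2\le16\delta^2R^2 .$$

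The left side equals $kR^2\sum_\xi|e^{2\pi i\xi}-1|^2\|\hat z(\xi)\|^2$. The inequality $|e^{2\pi i\xi}-1|\ge4|\xi|_{\mathbb T}$ yields the second estimate. Finally, $|\xi|\ge1/k$ on $\Xi_k$, so $1/(2k^2)\le\delta^2/k$. $\square$

### A.3 Proof of Lemma 3

For $0\le j<k$ and $0\le l<k'$, define $Q(j,l)=\langle z_j,z'_l\rangle/(RR')$. Extend $Q$ periodically to $\mathbb Z_k\times\mathbb Z_{k'}$, and set

$$E(j,l)=Q(j+1,l+1)-Q(j,l).$$

By (3), replacing $z_k$ with $z_0$ changes a normalized inner product by at most $2\delta$. The same holds for $z'_{k'}$ and $z'_0$. Lemma 1 therefore gives

$$E(j,l)\ge-\frac{\Delta_j+\Delta'_l}{RR'}-2\delta\,\mathbf 1_{j=k-1}-2\delta\,\mathbf 1_{l=k'-1}.$$

Using (3) again, the mean of the negative part of $E$ is at most

$$\frac{2\delta^2R}{kR'}+\frac{2\delta^2R'}{k'R}+\frac{2\delta}k+\frac{2\delta}{k'}\le\frac{8\delta}K .$$

Since $E$ has mean zero, the mean of $|E|$ is at most $16\delta/K$. On the other hand,

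$$\frac1{kk'}\sum_{j,l}E(j,l)\,e^{-2\pi i(\xi j-\eta l)}=\big(e^{2\pi i(\xi-\eta)}-1\big)\langle\hat z(\xi),\hat z'(\eta)\rangle,$$

where the Hermitian product is linear in its first argument. The first factor on the right has modulus at least $4|\xi-\eta|_{\mathbb T}$. $\square$

### A.4 Proof of Theorem 1

Let $\mathcal R$ be the set of horizons being counted. For each $k\in\mathcal R$, choose one point of the annulus at which it is resonant, and call the Fourier coefficients of that orbit $u_{k,\xi}$. Consider the positive semidefinite $d\times d$ matrix

$$S=\sum_{k\in\mathcal R}\sum_{\xi\in\Xi_k}u_{k,\xi}u_{k,\xi}^* .$$

Lemma 2 and Cauchy–Schwarz give

$$\frac{|\mathcal R|^2}{4}\le(\operatorname{tr}S)^2\le d\operatorname{tr}S^2=d\sum_{k',\eta}\sum_{k,\xi}|\langle u_{k,\xi},u_{k',\eta}\rangle|^2.\tag{4}$$

By symmetry, at the price of a factor 2 we may keep only the terms with $\|u_{k,\xi}\|\le\|u_{k',\eta}\|$.

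Fix $(k',\eta)$ and let $a=\|u_{k',\eta}\|^2$. Write $|\xi-\eta|_{\mathbb T}=|l-k\eta|/k$ with an integer $l\equiv k\xi\pmod k$. For a given $k$, distinct $\xi$ give distinct $l$. By Cauchy–Schwarz and Lemma 3, each retained term is at most $\varphi(l-k\eta)$, where

$$\varphi(y)=\min\{a^2,\ 64\delta^2/y^2\},\qquad\int_{\mathbb R}\varphi=32a\delta .$$

We claim that for all $y\ge0$,

$$\#\{(k,l)\in I_K\times\mathbb Z:\ |l-k\eta|\le y\}\le5K(2y+|\eta|).\tag{5}$$

For $y>1/2$, the count is at most $K(2y+1)\le4Ky$. For $y\le1/2$, the integer $l$ takes at most $K|\eta|+2\le5K|\eta|$ values, because $|\eta|\ge1/(2K)$. Each of these admits at most $2y/|\eta|+1$ values of $k$. This proves (5).

The superlevel sets of $\varphi$ are intervals centered at zero. Integrating (5) over the levels in $(0,a^2)$ gives

$$\sum_{k\in I_K}\sum_{l\in\mathbb Z}\varphi(l-k\eta)\le5K\big(32a\delta+|\eta|a^2\big).$$

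Now sum over $\eta\in\Xi_{k'}$. Lemma 2 gives $\sum_\eta a\le1$ and

$$\sum_\eta|\eta|a^2\le\sum_\eta|\eta|a\le\Big(\sum_\eta\eta^2a\Big)^{1/2}\le\delta .$$

Each $k'$ thus contributes at most $165K\delta$, so $\operatorname{tr}S^2\le330K\delta|\mathcal R|$. By (4), $|\mathcal R|\le1320\,d\delta K$. $\square$

### A.5 Proof of Theorem 2

Let $C=1320$ and $n=\lceil\ell\rceil\le2\ell$. For $1\le s\le n$, define the shell $B_s=\{z\in D:e^{-s}<\|z\|\le e^{1-s}\}$ and

$$\delta_s=\delta_s(k)=\min\Big\{\delta_0,\ \inf_{z\in B_s}\sqrt{1-\|Gz\|^2/\|z\|^2}\Big\}.$$

The norms of the LA iterates never increase. If $t$ iterates lie in $B_s$, then $e^{-2}\le(1-\delta_s^2)^{t-1}$, so $t\le3\delta_s^{-2}$. This holds for every starting point, and therefore

$$N\le6K\sum_{s=1}^n\delta_s^{-2}.\tag{6}$$

If $\delta_s<x\le\delta_0$, then $k$ is $x$-resonant at a point of $B_s$. Lemma 2 gives

$$\delta_s\ge\min\{\delta_0,\ 1/(2\sqrt K)\}.\tag{7}$$

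Each shell lies in one annulus of ratio $1/x$, and all the shells are covered by $\lceil n/\ln(1/x)\rceil$ such annuli. For uniform $k\in I_K$ and $0<x\le\delta_0$, Theorem 1 thus gives

$$\Pr(\delta_s<x)\le Cdx,\qquad\Pr\big(\min_s\delta_s<x\big)\le Cdx\,\Big\lceil\frac n{\ln(1/x)}\Big\rceil.\tag{8}$$

**Excluding the strongest resonances.** Put $X=2d\ell$. Then $X\le2dm\ln X\le2dm\sqrt X$, so $\ln(2dm)\ge\frac12\ln X$. For $x\le1/(2dm)$, the ceiling in (8) is consequently at most $1+4\ell/\ln X\le4m$.

Apply (8) with $x=\min\{\delta_0,1/(16Cdm)\}$ and combine it with (7). With probability at least $3/4$,

$$\delta_s\ge\min\{\delta_0,\beta\}\ \text{ for all }s,\qquad\text{where }\beta=\max\Big\{\frac1{16Cdm},\frac1{2\sqrt K}\Big\}.\tag{9}$$

**Averaging the rest.** Let $Y_s=\max\{\delta_s,\min\{\delta_0,\beta\}\}^{-2}$, which equals $\delta_s^{-2}$ on the event (9). If $\beta\ge\delta_0$, then $Y_s=\delta_0^{-2}$. Otherwise $Y_s\le4K$, and (8) gives

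$$\mathbb E\,Y_s=\delta_0^{-2}+\int_\beta^{\delta_0}2x^{-3}\Pr(\delta_s<x)\,dx\le\delta_0^{-2}+\frac{2Cd}\beta .$$

In both cases,

$$\mathbb E\,Y_s=O\big(\kappa^2/K^2+\min\{d^2m,\ d\sqrt K,\ K\}\big).$$

Since $1\le H\le\kappa$, we have $\kappa/(2H)\le K\le\kappa/H$. According to which term attains the minimum defining $H$, we get $d^2m=H^2$, or $d\sqrt K\le H^2$, or $K\le H^2$. Hence $\mathbb E\,Y_s=O(H^2)$.

By Markov's inequality, $\sum_sY_s=O(\ell H^2)$ with probability at least $3/4$. Together with (6) and (9), this gives $N=O(K\ell H^2)=O(\kappa\ell H)$ with probability at least $1/2$.

**Affine games.** Here $G$ is linear, so all the $\delta_s$ coincide and the ceiling in (8) can be dropped. The argument then runs with $m$ replaced by 1. The number $(d^2\kappa)^{1/5}=d^{2/5}(\kappa^{1/3})^{3/5}$ lies between $d$ and $\kappa^{1/3}$, so $H$ becomes $H_{\rm aff}$. $\square$

## B Missing Proofs of the Lower Bounds

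### B.1 A convex–concave block with varying frequency

For $z=(x,y)\in\mathbb R^2\times\mathbb R^2$, call $h=-\ln\|z\|$ the *depth* of $z$.

**Lemma 4.** *Let $a,\omega:\mathbb R\to(0,\frac14]$ be smooth and constant for large $h$, with $\omega\ge2/\kappa$ and*

$$|a'|,\ |a''|,\ |\omega'|,\ |\omega''|\le a/6.\tag{10}$$

*Then*

$$f(x,y)=\omega(h)\langle x,y\rangle+\tfrac12a(h)\big(\|x\|^2-\|y\|^2\big)$$

*is $C^\infty$ and convex–concave. Its operator $F$ is 1-Lipschitz and satisfies $\|F(z)\|\ge\|z\|/\kappa$. Identifying $\mathbb R^2$ with $\mathbb C$, on the plane $P=\{y=ix\}$ we have $F(z)=\lambda(h)z$, where $\lambda=a+i\omega$.*

*Proof.* Near the origin $f$ is quadratic, so it is smooth. Write $f=\omega Q_1+aQ_2$ with $Q_j=\frac12z^\top S_jz$. The matrices $S_1,S_2$ are symmetric, orthogonal and anticommuting. Hence $\omega S_1+aS_2$ is $|\lambda|$ times an orthogonal matrix.

With $r=\|z\|$, we have $\|\nabla h\|=1/r$, $\|\nabla^2h\|=1/r^2$, $\|\nabla Q_j\|=r$ and $|Q_j|\le r^2/2$. The product rule and (10) give

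$$\|\nabla f-(\omega S_1+aS_2)z\|\le\tfrac12(|a'|+|\omega'|)\,r\le ar/6,$$

$$\|\nabla^2f-(\omega S_1+aS_2)\|\le\tfrac52(|a'|+|\omega'|)+\tfrac12(|a''|+|\omega''|)\le a .$$

The diagonal blocks of $\omega S_1+aS_2$ are $aI$ and $-aI$, so $f$ is convex–concave. Moreover, $\|\nabla^2f\|\le|\lambda|+a\le1$ and $\|F(z)\|\ge\frac56|\lambda|r\ge r/\kappa$.

On $P$ both $Q_1$ and $Q_2$ vanish, so the terms involving $a'$ and $\omega'$ drop out. There $F=(ax+\omega y,\ ay-\omega x)=\lambda(x,y)$. $\square$

### B.2 Proof of Theorem 3

**Construction.** Let $n,b\ge1$ be integers with $4n+3\le d$ and $n^3b^5\le\kappa$. We choose them at the end. Set

$$H_0=nb,\qquad M=nb^2,\qquad\mu=\frac2\kappa,\qquad\bar\omega=\frac{4H_0}\kappa,\qquad a_0=\frac1{\kappa H_0b^2}.$$

Since $H_0^3b^2\le\kappa$ and $\kappa\ge64$,

$$a_0\le\bar\omega\le\tfrac14,\qquad\bar\omega^2\le16a_0.\tag{11}$$

The $M$ frequencies $\omega_s=s\mu/b$, for integers $b\le s<b+M$, lie in $[\mu,\bar\omega]$. Split them into $n$ lists of length $b^2$, and build one block of Lemma 4 from each list as follows.

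If $b=1$, take $a\equiv a_0$ and let $\omega$ be the single listed frequency.

If $b\ge2$, let $\Lambda=\ln(\bar\omega/a_0)=2\ln(2nb^2)\ge1$ and $W=C_1\Lambda$, where $C_1\ge4$ is an absolute constant fixed below. In this case we also require

$$4Wb^2\le\ell.\tag{12}$$

Starting at depth 0, lay out $\lceil\ell/(4W)\rceil$ consecutive stages of length $4W$, which run cyclically through the list. Each stage has four parts of length $W$:

1. a *flat* part, where $a=a_0$ and $\omega$ is the frequency of the stage;
2. a part where $\ln a$ rises to $\ln\bar\omega$ with $\omega$ fixed;
3. a part where $a=\bar\omega$ and $\omega$ moves to the next frequency;
4. a part where $\ln a$ returns to $\ln a_0$ with $\omega$ fixed.

Before and after the stages, $a$ and $\omega$ are constant.

Every transition is an affine rescaling of one fixed smooth monotone step function that is constant near its endpoints. In parts 2 and 4, $|a'|/a$ and $|a''|/a$ are then $O(1/C_1)$. In part 3, $|\omega'|$ and $|\omega''|$ are $O(\bar\omega/W)=O(a/C_1)$. We fix $C_1$ large enough that (10) holds.

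The game is the direct sum of these $n$ blocks, a *slow plane* with payoff $\mu xy$, and $d-4n-2\ge1$ *scalar coordinates* with payoff $x^2/2$. It belongs to $\mathcal M(d,\kappa)$, and to $\mathcal A(d,\kappa)$ when $b=1$. We prove that all hyperparameters satisfy

$$N\ge\kappa H_0\ell/2560.\tag{13}$$

**Linear estimates.** If $\gamma\ge1$, a scalar coordinate has $\tau=1-\gamma+\gamma^2\ge1$, so $N=\infty$. Assume $\gamma<1$.

Consider a constant $\lambda=a+i\omega$ with $a\ge0$ and $|\lambda|\le1/2$. With $c=\gamma\lambda$,

$$|\tau|^2=1-2\operatorname{Re}(c)|1-c|^2-|c|^2(1-|c|^2)\le1 .$$

Taylor's formula gives $|\tau-e^{-i\gamma\omega}|\le e_\lambda:=a+|\lambda|^2+\omega^2/2$. Hence $|\tau^j-e^{-ij\gamma\omega}|\le je_\lambda$ for all $j$. Taking real parts,

$$|1-\alpha+\alpha\tau^k|\ge1-(1-\cos k\gamma\omega)-ke_\lambda.\tag{14}$$

We also use $1-x\ge e^{-2x}$ for $0\le x\le1/2$, and $1-\cos2\pi x\le2\pi^2|x|_{\mathbb T}^2$.

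**Case 1: $k>\kappa H_0/160$.** On the slow plane, $Y:=|\tau|^k$ lies in $[e^{-k\mu^2},1]$, and the LA multiplier has modulus at least $\alpha Y-(1-\alpha)\ge Y-2(1-\alpha)$. On a scalar coordinate, the LA multiplier is at least $1-\alpha$. One of the two is at least $Y/3$. Along that mode, a cycle increases the depth by at most

$$\ln3+k\mu^2\le\frac{180k}{\kappa H_0},$$

which implies (13).

In the remaining cases, $k\le\kappa H_0/160$. Put

$$\theta=\frac{k\gamma\mu}{2\pi b}\le\frac k{\pi\kappa b}.$$

By Dirichlet's approximation theorem, there are integers $1\le q\le M$ and $p\ge0$ with $|q\theta-p|\le1/(M+1)$.

**Case 2: $p=0$.** Then $\theta\le1/M$. On the slow plane,

$$1-\cos k\gamma\mu\le2\pi^2b^2\theta^2\le\frac{2\pi^2b^2\theta}M\le\frac{2\pi k}{\kappa H_0},\qquad ke_\lambda=\frac{6k}{\kappa^2}.$$

By (14), the LA multiplier has modulus at least $1-13k/(\kappa H_0)$. A cycle increases the depth by at most $26k/(\kappa H_0)$, which implies (13).

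**Case 3: $p\ge1$.** Then $2q\theta\ge1$. The index $s=q\lceil b/q\rceil$ satisfies $b\le s<b+M$. We have $q\lceil b/q\rceil^2\le4M$, because the left side equals $q$ if $q\ge b$ and is at most $4b^2$ otherwise. Therefore

$$|s\theta|_{\mathbb T}^2\le\frac{\lceil b/q\rceil^2}{M^2}\le\frac{2q\theta\lceil b/q\rceil^2}{M^2}\le\frac{8\theta}M,$$

and so

$$1-\cos k\gamma\omega_s\le16\pi^2\theta/M\le16\pi ka_0.\tag{15}$$

We work in the invariant plane $P$ of the block that carries $\omega_s$, with all other coordinates zero. Define a compact set $\Gamma$ of depths as follows. If $b=1$, let $\Gamma=[0,\ell]$. If $b\ge2$, let $\Gamma$ be the union of the closed flat parts of frequency $\omega_s$, each shortened by 1 at both ends. By (12), at least $\ell/(8Wb^2)$ of these intervals lie in $[0,\ell]$, and each has length at least $W/2$. In both cases,

$$|\Gamma\cap[0,\ell]|\ge\frac{\ell}{16b^2}.\tag{16}$$

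*Cycles that start in $\Gamma$ are slow.* For $\lambda=a_0+i\omega_s$, (11) gives $|\lambda|\le1/2$ and $e_\lambda\le26a_0$. Also $ka_0\le1/160$. Thus $|\tau|^j\in[0.8,1]$ for $j\le k$, and $|1-\gamma\lambda|\in[\frac12,\frac32]$.

By induction on $j$, every point queried in a cycle that starts at a depth in $\Gamma$ stays within depth distance 1 of its start. The whole cycle therefore sees the constant value $\lambda$. By (14) and (15), its multiplier has modulus at least $1-80ka_0$, so it increases the depth by at most $160ka_0$.

*The worst-case iterate cannot skip $\Gamma$.* On $P$, the map $G$ is continuous, fixes 0 and commutes with rotations. Hence $G^t$ maps the closed unit disc onto a closed disc centered at 0. Write its radius as $e^{-h_t}$, allowing $h_t=\infty$, and let $\Phi(h)=|\Gamma\cap(-\infty,h]|$. We claim that

$$\Phi(h_{t+1})\le\Phi(h_t)+160ka_0 .$$

If $\Gamma$ has no point at or beyond $h_t$, then $\Phi(h_t)$ is already maximal. Otherwise let $h'$ be the first such point. The disc at time $t$ contains points of depth $h'$, so $h_{t+1}\le h'+160ka_0$. The claim follows because $\Phi(h')=\Phi(h_t)$ and $\Phi$ is nondecreasing and 1-Lipschitz.

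We have $\Phi(h_0)=0$, and reaching the target accuracy requires $h_t\ge\ell$. By (16), this forces $160kta_0\ge\ell/(16b^2)$, which is (13).

**Choice of $n$ and $b$.** Take

$$n=\min\{\lfloor(d-3)/4\rfloor,\ \lfloor\kappa^{1/3}\rfloor\}\ge H_{\rm aff}/10 .$$

With $b=1$, (13) proves the affine statement. For the general statement, take

$$b=\max\Big\{1,\ \Big\lfloor\min\Big\{(\kappa/n^3)^{1/5},\ \sqrt{(m-1)/(8C_1)}\Big\}\Big\rfloor\Big\}.$$

Then $n^3b^5\le\kappa$. If $b\ge2$, then $b^2\le\ell$, so $\Lambda\le2\ln(2d\ell)$ and $4Wb^2\le(m-1)\ln(2d\ell)=\ell$. This verifies (12).

Finally, $b=\Omega(\min\{(\kappa/n^3)^{1/5},\sqrt m\})$, so

$$H_0=\Omega\big(\min\{(n^2\kappa)^{1/5},\ n\sqrt m\}\big).$$

If $d\le\kappa^{1/3}$, then $n\ge d/10$ and $H_0=\Omega(H)$. Otherwise $H_0\ge n\ge\kappa^{1/3}/10\ge H/10$. $\square$

### B.3 Proof of Proposition 1

For $k=1$ no mode contracts, so let $k\ge2$. The mode of frequency 1 must satisfy $|1-\alpha+\alpha(1-i\gamma)^k|\le1$, which forces $\alpha\le2(1+\gamma^2)^{-k/2}$.

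For the other mode, put $c=\gamma/\kappa$. Taylor's formula gives

$$1-\operatorname{Re}(1-ic)^k\le\tfrac12k(k-1)c^2(1+c^2)^{(k-2)/2}.$$

Let $x=\gamma^2/(1+\gamma^2)$. Since $\kappa\ge2$, we have $(1+c^2)/(1+\gamma^2)\le1-3x/4$. It follows that

$$\alpha\big(1-\operatorname{Re}(1-ic)^k\big)\le\frac k{\kappa^2}(k-1)\,x\,e^{-3(k-2)x/8}\le\frac k{\kappa^2}\Big(1+\frac8{3e}\Big)\le\frac{2k}{\kappa^2}.$$

The LA multiplier of this mode thus has modulus at least $\max\{0,1-2k/\kappa^2\}$. After $t$ cycles, a unit vector in this mode has norm at least $1-2kt/\kappa^2$. Halving it requires $kt\ge\kappa^2/4$. $\square$
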